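# Error exponents and the glass transitions of random hypergraph $q$-coloring at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $q$-coloring of $K$-uniform Erdős–Rényi hypergraphs at a fixed inverse temperature $0<\beta<\infty$, when $q$ and/or $K$ diverges. At zero temperature the two limits are expected to be interchangeable: in natural units, the leading term of the clustering (tree reconstruction) threshold depends only on the product $Kq$. We prove that at positive temperature this holds above an explicit line $K=q^{\kappa_\beta}$ and fails below it. The reason is that the clustering and condensation thresholds are both fixed by one decoding problem, that of finding among $q$ Poisson variables the one with a smaller mean. Clustering occurs when its error probability reaches an explicit level, up to constant factors. Condensation occurs when its equivocation is asymptotic to the replica symmetric entropy. Both thresholds are thus governed by Gallager's error exponent. In particular, the gap between condensation and the vanishing of the replica symmetric entropy, predicted to be of order $K$ at zero temperature, is a positive power of $q^K$ up to logarithmic factors, and we compute this power.

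## I. Introduction

The Gibbs measure of a random constraint satisfaction problem (CSP) undergoes two main transitions as the average degree $\ell$ grows [2]. Point-to-set correlations appear at the clustering threshold, which is defined by a reconstruction problem on a tree [3]. The free entropy departs from its annealed value at the condensation threshold. In general neither has a closed form, so one looks for expansions in which the number $q$ of colors or the arity $K$ of the constraints is large.

Gabrié, Dani, Semerjian and Zdeborová [1] pointed out that in hypergraph coloring both parameters can diverge. At zero temperature they found that the rigidity threshold, divided by $q^{K-1}-1$, is a function of $(K-1)(q-1)$ alone, and they expect the same expansion for clustering. They also conjectured that condensation precedes the first moment bound by $K(1-1/q)\ln2$. In their expansions the limits of large $q$ and large $K$ join without any singularity. Their equations hold at all temperatures, which suggests a question: **is the equivalence between many colors and large constraints a property of the model, or only of its ground state?**

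Earlier asymptotic results mostly concern a single large parameter and zero or vanishing temperature.

- For proper colorings of trees, reconstruction is located within an additive constant, in the units used below, in [4]. The leading term for hypergraph bicoloring is in [5]. Budzynski and Semerjian [6] predict the same constant term for both problems.
- At positive temperature, [7] treats $K=2$ at large degree and fixed $q$, and [8] gives non-reconstruction bounds for $K=2$ and all $q$. For $q=2$, the tightness of the Kesten–Stigum bound is studied in [9]. A reconstruction estimate for graphs with $\beta$ growing with $q$ appears in [10].
- A variational formula for the condensation threshold is proved in [11,12], and we rely on it. A formula for the free entropy at all degrees is in [13].
- Expansions of the condensation threshold at zero temperature are proved in [14], and for $q=2$ with $\beta$ growing with $K$ in [15]. For $K=2$ and positive temperature, see [16] for bounds and [17] for cavity predictions.

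We fix $0<\beta<\infty$ and let $Kq\to\infty$ in an arbitrary way. Theorems 1 and 2 reduce the two thresholds to the error probability and the equivocation of pulse position modulation on a Poisson channel. The error exponents of such channels are classical [18,19], as is their relation to the random energy model [20]. They have a singularity at a critical rate, which is hidden at zero temperature. At positive temperature it becomes a line in the $(q,K)$ plane on which the clustering threshold changes form. To our knowledge this line is new, and so are the corrections that we obtain to both thresholds, including for graphs and for bicoloring.

Two ideas in the proofs come from elsewhere. Isoperimetry was used by Tillich and Zémor [21] to show that decoding errors have a sharp threshold, and we use Wu's logarithmic Sobolev inequality [22] in that role. The positivity behind our interpolation is the one exploited in [11].

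Section II defines the model and the thresholds, and Sec. III sets up the cavity equations. The results are stated in Sec. IV and discussed in Sec. V. The Appendices contain the proofs.

## II. Model and thresholds

### A. Model

Take a $K$-uniform Erdős–Rényi hypergraph with $N$ vertices and average degree $\ell$, where $K,q\ge2$. A coloring receives a factor $e^{-\beta}$ for each monochromatic hyperedge, and $\mathcal Z$ is the partition function. We write
$$
w=e^{-\beta},\quad \theta=1-w,\quad p=q^{1-K},\quad \xi=1-\theta p,\quad \lambda=\frac{\ell p}{\xi}=\frac{\ell}{q^{K-1}-\theta}.
$$
Each threshold $\ell_\bullet$ has a reduced value $\lambda_\bullet$ given by the last formula. We also need
$$
\varphi(z)=(1-z)\ln(1-z)+z,\qquad c_l=\frac{\theta^l}{l(l-1)},\qquad I=\varphi(\theta)=\sum_{l\ge2}c_l .
$$
The annealed, or replica symmetric (RS), free entropy is $\Phi_{\rm RS}=\ln q+(\ell/K)\ln\xi$. The associated entropy is
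$$
s_{\rm RS}(\lambda)=\Phi_{\rm RS}-\beta\,\partial_\beta\Phi_{\rm RS}=\ln q-\frac{\lambda}{K}\Big(I-\frac{\varphi(\theta p)}{p}\Big). \tag{1}
$$
It vanishes at $\lambda_{\rm RS}=K\ln q/I+o(1)$.

The letters $c,C$ denote positive constants that depend only on $\beta$ unless stated otherwise. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

### B. Thresholds

Consider the hypertree in which each vertex has a Poisson($\ell$) number of descending hyperedges. Give the root a uniform color $\sigma$. Then color the $K-1$ children in each hyperedge with weight $w$ if the hyperedge is monochromatic, and weight $1$ otherwise. As in [1,3], $\ell_{\rm clust}$ is the infimum of the degrees for which the colors at depth $n$ keep some information on $\sigma$ as $n\to\infty$.

The threshold $\ell_{\rm cond}$ is the supremum of the degrees for which $N^{-1}\mathbb E\ln\mathcal Z\to\Phi_{\rm RS}$.

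## III. Cavity equations and thresholds characterizations

### A. The recursion

A *channel* is a law $\pi$ on probability vectors $\psi$ over $[q]$ whose barycenter is uniform. It describes a uniform color $\sigma$ seen through a message drawn from $q\psi(\sigma)\pi(d\psi)$, so that $\psi$ is the posterior law of $\sigma$. The perfect channel ${\rm id}$ is carried by the unit vectors, and the trivial channel by the uniform vector. Define
$$
M_\pi(x_1,\dots,x_l)=\int\prod_{i\le l}\psi(x_i)\,\pi(d\psi),\qquad r_{xy}=qM_\pi(x,y),\qquad m_{x,l}=qM_\pi(x,\dots,x).
$$
Let $m_x=r_{xx}$ be the overlap of color $x$, and $\varepsilon_x=1-m_x$. We have $m_{x,l}\le m_x$ for $l\ge2$. The matrix $r$ is doubly stochastic and positive semidefinite. Hence $m_x\ge1/q$, $r_{xy}\le\sqrt{m_xm_y}$, and $r_{xy}\le\varepsilon_y$ for $x\ne y$. We drop the index $x$ when $\pi$ is invariant under permutations of the colors.

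Suppose that the children of the root are seen through $\pi$. A hyperedge is summarized by the vector $A(x)=\prod_{j=1}^{K-1}\psi_j(x)$. Let $\nu_\pi$ be $\lambda/p$ times the law of $A$ for independent $\psi_j\sim\pi$. Then
$$
\sum_xA(x)\le1,\qquad\int A(x)\,d\nu_\pi=\lambda,\qquad\int A(x)A(y)\,d\nu_\pi=\lambda r_{xy}^{K-1}. \tag{2}
$$
Given $\sigma=x$, the hyperedges form a Poisson process $\mathbb P_x$ of intensity $(1-\theta A(x))\nu_\pi$. Let $\mathbb P_\varnothing$ be the Poisson process of intensity $\xi\nu_\pi$, and set
$$
L_x=\frac{d\mathbb P_x}{d\mathbb P_\varnothing}=\prod_a\frac{1-\theta A_a(x)}{\xi},\qquad\bar L=\frac1q\sum_xL_x .
$$
The posterior of the root is $\psi(x)=L_x/(q\bar L)$, and we call its law $T\pi$. The iterates $T^n{\rm id}$ converge to a color-symmetric fixed point $\pi_\infty$, and reconstruction holds when $\pi_\infty$ is not trivial. This property is monotone in $\lambda$, since one may discard hyperedges at random.

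Put $\mu=\lambda\theta^2/\xi$, $d_x=\lambda\sum_lc_lm_{x,l}^{K-1}$ and $d_0=\lambda\sum_lc_lp^{l-1}$. The moment formulas for Poisson processes give
$$
\mathbb E_xL_y=e^{\mu(r_{xy}^{K-1}-p)},\qquad\mathbb E_x\ln L_x=d_x-d_0,\qquad{\rm Var}_x\ln L_x\le C\lambda. \tag{3}
$$
The equivocation of color $x$ is therefore
$$
h_x:=\mathbb E_x[-\ln\psi(x)]=\ln q-d_x+d_0+\mathbb E_x\ln\bar L. \tag{4}
$$
The quantity $\ln q-h_x$ is the relative entropy of $\mathbb P_x$ with respect to the mixture $q^{-1}\sum_y\mathbb P_y$. Let $m'_x$ be the overlap of $T\pi$, and $H_2$ the binary entropy. Data processing, applied to the test "a sample from $\psi$ equals $x$", gives the first inequality below. The second holds for symmetric $\pi$, by (4) and $\mathbb E_\varnothing\bar L\ln\bar L\ge0$:
$$
m'_x\ln q-H_2(m'_x)\le\ln q-h_x,\qquad\ln q-h\le d\le\lambda I\,m^{K-1}. \tag{5}
$$

### B. The Bethe functional

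The Bethe functional of [12, Eq. (2.3)], minus $\Phi_{\rm RS}$, reads in our notation
$$
\mathcal B(\pi)=\frac1q\sum_xb_x,\qquad b_x=\mathbb E_x\ln\bar L-\frac{K-1}{K}(e_x-d_0), \tag{6}
$$
where $e_x=\lambda\sum_lc_l\sum_{x_2,\dots,x_l}\big(qM_\pi(x,x_2,\dots,x_l)\big)^K$. This follows by expanding the hyperedge term $\varphi\big(\theta\sum_x\prod_{j\le K}\psi_j(x)\big)$ in powers of $\theta$.

We use two published results, whose hypotheses SYM, BAL and POS hold for this model [11].

- $\ell_{\rm cond}=\inf\{\ell:\sup_\pi\mathcal B(\pi)>0\}$ [12, Theorem 2.2].
- The supremum may be restricted to fixed points of $T$ [11, Theorem 2.4]. These need not be color-symmetric.

By (4), $\mathcal B(\pi)$ is a linear function of $\lambda$ minus the mutual information between the root and the observations. The latter is concave in $\lambda$ and vanishes at $0$. So $\mathcal B(\pi)/\lambda$ is nondecreasing, and $\sup_\pi\mathcal B\le0$ at some $\lambda$ implies $\lambda\le\lambda_{\rm cond}$.

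We need two lower bounds on $e_x$. Jensen's inequality, applied to the terms $l\ge3$, gives
$$
e_x-d_0\ge\frac{\lambda\theta^2}{2}\Big(\sum_yr_{xy}^K-p\Big)\ge0. \tag{7}
$$
Keeping only the constant tuples gives $e_x\ge\lambda\sum_lc_lm_{x,l}^K$. With (1) and (4), this yields
$$
b_x\le h_x-s_{\rm RS}-\frac{\lambda I}{K}\,g(m_x),\qquad g(m)=1-Km^{K-1}+(K-1)m^K, \tag{8}
$$
with equality for $\pi={\rm id}$. We used that $g$ is decreasing. Indeed $g(1-u)$ is the probability that a Binomial$(K,u)$ variable is at least $2$, which also shows that $g(1-u)\ge c\min(1,Ku)^2$.

### C. The one-step channel

For $\pi={\rm id}$ only the numbers $Y_y$ of hyperedges whose children all have color $y$ matter. They are independent Poisson variables, with mean $\lambda w$ for $y=\sigma$ and mean $\lambda$ otherwise. The posterior is proportional to $w^{Y_y}$. With
$$
Z=\sum_{y\ne\sigma}w^{Y_y-Y_\sigma},\qquad W=\ln(1+Z),
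$$
its error probability and equivocation are
$$
\varepsilon_0(\lambda)=\mathbb E\,\frac{Z}{1+Z},\qquad h_0(\lambda)=\mathbb E\,W .
$$
Both are continuous and nonincreasing in $\lambda$. Considering the event $Y_\sigma=Y_y=0$ for one $y\neq\sigma$ gives $h_0\ge\varepsilon_0\ge e^{-2\lambda}/2$.

For a general $\pi$, we define counts $Y_y$ in the same way after replacing each child's message by a color sampled from it. By (2), under $\mathbb P_x$,
$$
\text{the }Y_y\text{ are independent Poisson variables with means }\lambda\big(1-\theta r_{xy}^{K-1}\big). \tag{9}
$$

## IV. Results

### A. The two thresholds

**Theorem 1 (clustering).** *Fix $0<\beta<\infty$. For $Kq$ large enough,*
$$
c\,\varepsilon_*\le\varepsilon_0(\lambda_{\rm clust})\le C\varepsilon_*,\qquad\text{where}\quad\varepsilon_*=\frac{1}{K\sqrt{\ln(Kq)\,\ln\big(K\ln(Kq)\big)}} .
$$

**Theorem 2 (condensation).** *Fix $0<\beta<\infty$. As $Kq\to\infty$, $s_{\rm RS}(\lambda_{\rm cond})=(1+o(1))\,h_0(\lambda_{\rm RS})$. Equivalently,*
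$$
\ell_{\rm RS}-\ell_{\rm cond}=(1+o(1))\,\frac{Kq^{K-1}}{I}\,h_0(\lambda_{\rm RS}).
$$

### B. Asymptotic expansions

The Gallager function of the one-step channel is
$$
E(\rho)=\rho+w-(1+\rho)\,w^{1/(1+\rho)},\qquad0\le\rho\le1 .
$$
It is increasing and strictly concave, with $E'(\rho)=\varphi(1-w^{1/(1+\rho)})$. In particular $E'(0)=I$ and $E(1)=(1-\sqrt w)^2$. Define
$$
\kappa_\beta=\frac{E(1)}{E'(1)}-1\in(0,1),\qquad K_\beta=\frac{I}{E'(1)}\in(1,4).
$$
The pair $(\kappa_\beta,K_\beta)$ tends to $(1,4)$ as $\beta\to0$ and to $(0,1)$ as $\beta\to\infty$.

**Corollary 3.** *Fix $0<\beta<\infty$. As $Kq\to\infty$,*
$$
\lambda_{\rm clust}=(1+o(1))\min_{0<\rho\le1}\frac{\ln K+\rho\ln q}{E(\rho)}. \tag{10}
$$
*With $\kappa=\ln K/\ln q$, the following finer expansions hold.*

*(i) If $\liminf\kappa>\kappa_\beta$, which includes the case of fixed $q$, then*
$$
E(1)\,\lambda_{\rm clust}=\ln K+\ln q+\tfrac12\ln\ln K+O(1).
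$$
*(ii) If $\kappa$ has a limit in $(0,\kappa_\beta)$, and $\rho\in(0,1)$ solves $E(\rho)/E'(\rho)-\rho=\kappa$, then*
$$
E(\rho)\,\lambda_{\rm clust}=\ln K+\rho\ln q+\tfrac{1-\rho}{2}\ln\ln K+O(1).
$$
*(iii) If $K$ is fixed, then*
$$
I\,\lambda_{\rm clust}=\ln q+(1+o(1))\,\beta\sqrt{(w/I)\ln q\,\ln\ln q}.
$$

This answers the question of the Introduction. For $\kappa\ge\kappa_\beta$ the minimum in (10) is at $\rho=1$ and depends only on $Kq$. For $\kappa<\kappa_\beta$ it is strictly smaller. The limit of $\lambda_{\rm clust}/\ln q$ is a continuously differentiable function of $\kappa>0$, whose second derivative jumps at $\kappa_\beta$.

**Corollary 4.** *Fix $0<\beta<\infty$. As $Kq\to\infty$,*
$$
\ell_{\rm RS}-\ell_{\rm cond}=q^{\chi}\,(K\ln q)^{O(1)},\qquad\chi=K-1-\max_{0\le\rho\le1}\Big[\frac{KE(\rho)}{I}-\rho\Big]>0 .
$$
*If $K>K_\beta$, in particular if $K\ge4$, then $\chi=K(1-E(1)/I)$ and*
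$$
\ell_{\rm RS}-\ell_{\rm cond}\asymp q^\chi\sqrt{K/\ln q}.
$$
*If $K<K_\beta$, the maximizer $\rho$ solves $E'(\rho)=I/K$ and*
$$
\ell_{\rm RS}-\ell_{\rm cond}\asymp q^\chi(\ln q)^{-(1+\rho)/2}.
$$

The exponent $\chi$ thus changes form at $\beta\approx2.5$ for $K=2$ and at $\beta\approx0.9$ for $K=3$. It has a single form for $K\ge4$. For graphs, $\chi\to2\sqrt2-2$ as $\beta\to0$.

## V. Discussion

- Setting $w=0$ formally gives $E(\rho)=\rho$ and $I=1$, so that (10) becomes $\ln(Kq)$. It also gives $h_0\sim(q-1)e^{-\lambda}\ln2$, which turns Theorem 2 into the gap $K(1-1/q)\ln2$ of [1]. The smooth picture at zero temperature is therefore the degenerate case in which $E$ is linear. This is only a consistency check, because our constants are not uniform in $\beta$.

- The two regimes correspond to two kinds of error, as Appendix D shows. For $\rho=1$, the true color and one competitor both fluctuate, and meet at $Y\approx\lambda\sqrt w$. For $\rho<1$, only the true color fluctuates, and it reaches the typical minimum of its $q-1$ competitors.

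- For $K=2$, $\ell_{\rm cond}$ is also the information-theoretic threshold of the disassortative stochastic block model [11]. Corollary 4 gives the order of the correction to it when there are many communities and the ratio $w$ of the edge probabilities is fixed.

We have not determined the constant terms in Corollary 3, nor the crossover to zero temperature when $\beta$ grows with $K$ and $q$.

## Appendix A: Preliminary estimates

Every sequence with $Kq\to\infty$ has a subsequence on which either $K\to\infty$ (**case A**), or $K$ is fixed and $q\to\infty$ (**case B**). It suffices to argue along such subsequences. In both cases $\xi\to1$.

**Lemma A1 (Gallager's bound [18]).** *For $0<\rho\le1$, each of $\varepsilon_0$, $\rho h_0/2$ and $\rho^2\,\mathbb EW^2/16$ is at most $q^\rho e^{-\lambda E(\rho)}$.*

*Proof.* Let $s=1/(1+\rho)$. We have $Z^s\le\sum_{y\ne\sigma}w^{s(Y_y-Y_\sigma)}$. Jensen's inequality, conditionally on $Y_\sigma$, then gives
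$$
\mathbb EZ^{s\rho}\le q^\rho\big(\mathbb Ew^{sY_y}\big)^\rho\,\mathbb Ew^{-s\rho Y_\sigma}=q^\rho e^{-\lambda E(\rho)}.
$$
Conclude with $Z/(1+Z)\le Z^t$ and $\ln(1+Z)\le Z^t/t$, valid for $0<t\le1$. ∎

**Lemma A2.** *Let $\mathbb Q$ and $\mathbb Q'$ be products of Poisson laws with means $\lambda_y\le\lambda$ and $\lambda_y(1+u_y)$. Suppose that $\sum_y|u_y|\le\delta$, $n\ge2$ and $n\delta\le1$. Then for $F\ge0$,*
$$
\mathbb E_{\mathbb Q'}F\le\big(\mathbb E_{\mathbb Q}F^{n/(n-1)}\big)^{1-1/n}e^{\lambda n\delta^2}.
$$

*Proof.* We have $\ln\mathbb E_{\mathbb Q}(d\mathbb Q'/d\mathbb Q)^n=\sum_y\lambda_y\big[(1+u_y)^n-1-nu_y\big]\le\lambda n^2\delta^2$. Apply Hölder's inequality. ∎

The lemma compares the law (9) with that of the one-step channel, with $\delta=K\varepsilon_x/w$.

Now let $\pi$ be symmetric, and observe the root through the intensity $\nu_t=(1-t)\nu_{\rm id}+t\nu_\pi$. Denote the equivocation by $h(t)$ and the error probability $\mathbb E[1-\psi(\sigma)]$ by $\varepsilon(t)$. Increasing $t$ degrades the observation, so $\varepsilon_0=\varepsilon(0)\le\varepsilon(t)\le\varepsilon(1)$.

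**Lemma A3.** *We have $h'(t)\ge\frac12\lambda\theta^2(1-m^{K-1})\,\varepsilon(t)$. Moreover $0\le-h_0'(\lambda)\le\beta h_0(\lambda)$.*

*Proof.* Let $\eta$ be the law of the current posterior. Adding $s\nu_{\pi'}$ to the intensity adds a conditionally independent Poisson observation. To first order, this lowers the equivocation by $s$ times
$$
\mathbb E\int\Big[\sum_x\psi(x)\varphi(\theta A(x))-\varphi\Big(\theta\sum_x\psi(x)A(x)\Big)\Big]d\nu_{\pi'}=\frac\lambda p\sum_lc_l\sum_{[q]^l}(M_{\rm id}-M_\eta)\,M_{\pi'}^{K-1}.
$$
Hence
$$
h'(t)=\frac\lambda p\sum_lc_l\sum_{[q]^l}(M_{\rm id}-M_\eta)\big(M_{\rm id}^{K-1}-M_\pi^{K-1}\big).
$$
Both brackets are nonnegative on constant tuples and nonpositive on the others. Keeping the constant tuples with $l=2$ proves the first claim. The same formula gives $-h_0'=\sum_lc_l\,\mathbb E[1-\psi(\sigma)^{l-1}]\le\sum_l(l-1)c_l\,\varepsilon_0\le\beta h_0$. ∎

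**Lemma A4.** *Let $\lambda\ge1$ and $\varepsilon(t)\le1/8$. Then*
$$
h(t)\le C\varepsilon(t)\sqrt{\frac{\lambda}{\ln(1/\varepsilon(t))}},\qquad h_0\ge c\,\varepsilon_0\sqrt{\frac{\lambda}{\ln(1/\varepsilon_0)}} .
$$

*Proof.* Write $\varepsilon=\varepsilon(t)$, and note that $\ln(1/\varepsilon)\le\ln(1/\varepsilon_0)\le3\lambda$.

For the first bound, work under $\mathbb P_x$ with $Z_t=\sum_{y\ne x}L_y/L_x$ and $V=\ln(1+Z_t)$. Adding a point $A$ multiplies $Z_t$ by $(1-\theta B)/(1-\theta A(x))$, where $B$ is a convex combination of the $A(y)$, $y\ne x$. So $V$ changes by a bounded factor, and its increment satisfies
$$
|D_AV|\le C\min(1,Z_t)\,(A(x)+B).
$$
By (2), $\int(A(x)+B)^2d\nu_t\le2\lambda$.

Wu's inequality [22] implies ${\rm Ent}(F)\le\mathbb E\int(D_AF)^2F^{-1}d\nu$ for a positive integrable functional $F$ of a Poisson process of intensity $\nu$. With $F=V^2$ we get ${\rm Ent}(V^2)\le C\lambda\varepsilon$.

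Let $\mathcal A=\{V\ge1\}$. Then $\mathbb P(\mathcal A)\le2\varepsilon$ and $\mathbb E[V;\mathcal A^c]\le2\varepsilon$. Data processing gives
$$
{\rm Ent}(V^2)\ge\mathbb E[V^2;\mathcal A]\ln\frac1{\mathbb P(\mathcal A)}-\mathbb E[V^2]\ln2 .
$$
Hence $\mathbb E[V^2;\mathcal A]\le C\lambda\varepsilon/\ln(1/\varepsilon)$. The bound on $h(t)=\mathbb EV$ follows by Cauchy–Schwarz.

For the second bound, lower the mean of $Y_\sigma$ to $\lambda w-u$. Let $\alpha(u)$ and $\Psi(u)$ be the resulting expectations of $Z/(1+Z)$ and $W$. Then
$$
-\Psi'(u)=\mathbb E\ln\frac{1+Z/w}{1+Z}\ge\beta\,\alpha(u).
$$
Take $n=\ln(1/\varepsilon_0)$ and $u\le c\sqrt{\lambda/n}$. Lemma A2, with $\mathbb Q$ the modified law, gives $\varepsilon_0\le e\,\alpha(u)^{1-1/n}$, so $\alpha(u)\ge e^{-4}\varepsilon_0$. Integrate over $u$. ∎

From now on $\lambda\le CK\ln q$. Call a constant $\bar r$ *admissible* if $0<\bar r<1$ in case A, or if it is positive and small enough in terms of $K$ and $\beta$ in case B. For such a constant, eventually
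$$
\zeta:=\frac{e^{\mu\bar r^{K-1}}}{q}\le q^{-3/4},\qquad\text{and}\qquad K^2(1+\mu)^2\,\bar r^{(K-3)_+}q^{-1/2}\to0. \tag{A1}
$$

**Lemma A5.** *If $\bar r$ is admissible and $Kq$ is large, every fixed point with $\max_xm_x\le\bar r$ is trivial.*

*Proof.* Let $\Delta={\rm tr}\,r-1$. At a fixed point,
$$
\frac\Delta q=\mathbb E_\varnothing\Big[\bar L\sum_x\Big(\frac{L_x}{q\bar L}-\frac1q\Big)^2\Big]\le2\,{\rm Var}_\varnothing\bar L+\frac2{q^2}\sum_x{\rm Var}_\varnothing L_x .
$$
The first term accounts for the event $\bar L<1/2$, by Chebyshev's inequality, and the second for its complement. With $F(r)=e^{\mu(r^{K-1}-p)}$, Eq. (3) gives
$$
\Delta\le\frac2q\sum_{x,y}\big(F(r_{xy})-1\big)+\frac2q\sum_x\big(F(m_x)-1\big).
$$
Expand around $1/q$, where $F=1$. In the first sum the linear terms cancel. Moreover $\sum_{x,y}(r_{xy}-1/q)^2\le\Delta$, because the eigenvalues of $r$ lie in $[0,1]$. On $[0,\bar r]$, both $F'$ and $F''$ are at most $q\zeta K^2(1+\mu)^2\bar r^{(K-3)_+}$. By (A1), $\Delta\le o(1)\Delta$, so $\Delta=0$. ∎

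## Appendix B: Clustering threshold

Put $\Lambda=\ln(Kq)$ and $n_*=\ln(K\Lambda)\le2\Lambda$. Fix $a>0$, choose $\lambda$ with $\varepsilon_0(\lambda)=a\varepsilon_*$, and let $n_0=\ln(1/\varepsilon_0)$. Lemma A1 with $\rho=1$, the bound $\varepsilon_0\ge e^{-2\lambda}/2$ and (5) show that, for large $Kq$,
$$
c\Lambda\le\lambda\le C\Lambda,\qquad n_*/3\le n_0\le2n_* ,
$$
with constants independent of $a$. By monotonicity in $\lambda$, it suffices to prove reconstruction for small $a$ and non-reconstruction for large $a$.

### 1. Small $a$

Let $\pi$ be symmetric with $\varepsilon\le6\varepsilon_0$. Estimate the root by sampling $y$ with weight $w^{Y_y}$, where the counts are those of (9).

Apply Lemma A2 with $n=n_0$ and $\delta=6K\varepsilon_0/w$. We have $n\delta\le Ca$ and $\lambda n\delta^2\le Ca^2$. For small $a$, the estimator therefore errs with probability at most $e^{1+Ca^2}\varepsilon_0\le3\varepsilon_0$.

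Since $1-\sum_x\psi(x)^2\le2(1-\max_x\psi(x))$, the error probability of $T\pi$ is at most twice that of any estimator, hence at most $6\varepsilon_0$. By induction this bound holds for all $T^n{\rm id}$, and $\pi_\infty$ is not trivial.

### 2. Large $a$

Suppose that $\pi=\pi_\infty$ is not trivial, and let $\varepsilon=1-m$ be its error probability.

*Step 1: $\varepsilon\le1/8$.* In case A this follows from Lemma A5. In case B we have $\varepsilon_0=q^{-o(1)}$, so Lemma A1 with small $\rho$ gives $\lambda I\le(1+o(1))\ln q$. If $m\le7/8$, then $d\le(7/8+o(1))\ln q$. By symmetry $\mathbb E_\varnothing\psi(x)=1/q$, and therefore
$$
m=\mathbb E_x\psi(x)\le\mathbb P_x(L_x>q^{0.9})+q^{0.9}\,\mathbb E_\varnothing\psi(x)\to0,
$$
by (3) and Chebyshev's inequality. This contradicts Lemma A5.

*Step 2: $u:=K\varepsilon\le\Lambda^2$.* Otherwise $\lambda Im^{K-1}\to0$. This contradicts (5), since $\frac78\ln2>H_2(\frac18)$.

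*Step 3.* Let $n=\ln(1/\varepsilon)$. Along the interpolation $\nu_t$ we have $\varepsilon(t)\le\varepsilon(1)=\varepsilon$. Also $1-m^{K-1}\ge c\min(1,u)$. Lemmas A3 and A4 give
$$
h'(t)\ge c\min(1,u)\sqrt{\lambda n}\;h(t).
$$
Integrate from $0$ to $1$, and apply Lemma A4 at both ends:
$$
\varepsilon_0\le\frac{Cu}{K}\sqrt{\frac{n_0}{n}}\,\exp\big(-c\min(1,u)\sqrt{\Lambda n}\big).
$$
If $u\ge\Lambda^{-1/4}$, the right side is at most $C\Lambda^3e^{-c\Lambda^{1/4}}/K=o(\varepsilon_*)$. If $u<\Lambda^{-1/4}$, then $n\ge n_*/4$. The inequality $ue^{-bu}\le1/b$ then bounds the right side by $C/(K\sqrt{\Lambda n_*})=C\varepsilon_*$.

In both cases $a\le C$, a contradiction when $a$ is large. Theorem 1 is proved. ∎

## Appendix C: Condensation threshold

Fix $\gamma\in(0,1)$. If $s_{\rm RS}(\lambda)=(1-\gamma)h_0(\lambda_{\rm RS})$, then (8) gives $\mathcal B({\rm id})=h_0(\lambda)-s_{\rm RS}(\lambda)>0$. So $\lambda_{\rm cond}\le\lambda$.

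For the converse, choose $\lambda$ with $s_{\rm RS}(\lambda)=(1+\gamma)h_0(\lambda_{\rm RS})$. We must show that $\mathcal B(\pi)\le0$ for every fixed point $\pi$. In case B, constants may now depend on $K$.

Since $K\ge2$, Lemma A1 with a small fixed $\rho$ gives $h_0,\ \mathbb EW^2\le e^{-c\lambda}$ for reduced degrees $(1+o(1))K\ln q/I$. Hence $\lambda_{\rm RS}-\lambda\to0$. With Lemma A3 this yields
$$
\lambda I=(1+o(1))K\ln q,\qquad s_{\rm RS}(\lambda)=(1+\gamma+o(1))\,h_0(\lambda),\qquad\mu p\to0 .
$$

Choose a small constant $\delta_0$, then an admissible $\bar r$, close to $1$ in case A. Call a color $x$:

- *good* if $K\varepsilon_x\le\delta_0$;
- *weak* if $m_x\le\bar r^2$;
- *intermediate* otherwise.

Let $\mathcal G$ be the set of good colors, and $f=|\mathcal G|/q$.

### 1. A test for good colors

Define $\tau\in(w,1)$ by $\varphi(1-\tau)=3I/4$. Let $\mathcal E$ be the event that $Y_y\le\lambda\tau$ for some $y\in\mathcal G$.

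For good $y$, the mean of $Y_y$ is at most $\lambda(w+\delta_0)$ under $\mathbb P_y$. It is at least $\lambda(1-\delta_0)$ under $\mathbb P_x$, $x\ne y$. In the latter case Chernoff's bound gives probability at most $e^{-2\lambda I/3}$ for $Y_y\le\lambda\tau$, while $\ln q\le(\frac12+o(1))\lambda I$. So, with $\eta=e^{-c\lambda}$,
$$
\mathbb P_y(\mathcal E^c)\le\eta\quad(y\in\mathcal G),\qquad\mathbb P_x(\mathcal E)\le f\eta\quad(x\notin\mathcal G). \tag{C1}
$$
For good $y$, the first bound also holds under $\mathbb P_x$ tilted by $L_y$. Indeed this is the Poisson process of intensity $(1-\theta A(x))(1-\theta A(y))\nu_\pi/\xi$, under which $Y_y$ has mean at most $\lambda(w+\delta_0)/\xi$.

### 2. Good colors

Let $U=\mathbb E[-\psi(\mathcal G)\ln\psi(\mathcal G)]$. We claim that
$$
\frac1q\sum_{x\in\mathcal G}b_x\le U,\qquad U\le1-f,\qquad U\le o(1)f. \tag{C2}
$$
The second bound follows from $-z\ln z\le1-z$. For the third, $U$ is at most the conditional entropy of the event $\{\sigma\in\mathcal G\}$ given the observations. By (C1) and Fano's inequality, this is at most $H_2(2f\eta)$. It is $o(1)f$ because $\ln q\le C\lambda$.

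For the first bound, write $\ln\psi(x)=\ln\psi(\mathcal G)+\ln[\psi(x)/\psi(\mathcal G)]$. Compare the conditional posterior $\psi(x)/\psi(\mathcal G)$ with the weights $w^{Y_x}/\sum_yw^{Y_y}$, whose sum over $\mathcal G$ is at most $1$. Gibbs' inequality gives
$$
\frac1q\sum_{x\in\mathcal G}h_x\le U+\frac1q\sum_{x\in\mathcal G}\mathbb E_xW,
$$
where $W$ is computed from the counts (9). By (8), it remains to check that $\mathbb E_xW\le s_{\rm RS}+(\lambda I/K)g(m_x)$ for good $x$.

If $\lambda^{-2}<K\varepsilon_x\le\delta_0$, Lemma A2 with $n=2$ gives $\mathbb E_xW\le e^{-c\lambda}$ for small $\delta_0$. This suffices, since $g(m_x)\ge c\lambda^{-4}$.

If $K\varepsilon_x\le\lambda^{-2}$, use Lemma A2 with $n=w\lambda^2$, so that $\lambda n\delta^2\to0$. In the one-step channel $W\le\ln q+\beta Y_\sigma$ and $h_0\ge e^{-2\lambda}/2$. Hence
$$
\mathbb EW^{n/(n-1)}\le\lambda^{2/(n-1)}h_0+\mathbb E[W^2;W>\lambda^2]=(1+o(1))h_0,\qquad h_0^{-1/n}\to1 .
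$$
It follows that $\mathbb E_xW\le(1+o(1))h_0\le s_{\rm RS}$. This proves (C2).

### 3. Intermediate colors

We claim that for these colors
$$
b_x\le-c\ln q. \tag{C3}
$$
They satisfy $g(m_x)\ge c\delta_0^2$. By (8), (C3) holds as soon as $h_x$ is at most a small enough multiple of $\ln q$.

In case A, (5) and the fixed point property give $h_x\le(1-\bar r^2)\ln q+H_2(\bar r^2)$. This suffices when $\bar r$ is close to $1$.

In case B, call $y$ *near* if $r_{xy}>1/\ln q$. There are at most $\ln q$ such colors. Write $\bar L=(L_x/q)U_1+U_2$, where
$$
U_1=\sum_{y\text{ near}}L_y/L_x,\qquad U_2=\frac1q\sum_{y\text{ not near}}L_y .
$$
Then $\mathbb E_xU_1\le\ln q$, and $\mathbb E_xU_2\le e^{\mu/\ln q}\le C$ by (3). Since $\ln\bar L\le(\ln L_x-\ln q)_++\ln(U_1+U_2)$, Jensen's inequality and the variance bound in (3) give
$$
\mathbb E_x\ln\bar L\le(d_x-\ln q)_++o(\ln q).
$$
If $d_x>\ln q$, then $h_x=o(\ln q)$ by (4), and (C3) follows. If $d_x\le\ln q$, it follows from (6) and (7), because $e_x-d_0\ge\frac12\lambda\theta^2(\bar r^{2K}-p)$.

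### 4. Weak colors

For weak $x$ we have $r_{xy}\le\bar r$ for all $y$. Let $a_x=\mathbb E_x\bar L-1$, which is nonnegative by (3) and Jensen's inequality. We first show that
$$
a_x\to0,\qquad a_x\le\frac{K-1}{K}(e_x-d_0)+o(1/q). \tag{C4}
$$
By (7), $\frac{K-1}{K}(e_x-d_0)\ge\frac\mu8\big(\sum_yr_{xy}^K-p\big)$.

For $K=2$, the exponents $\mu(r_{xy}-1/q)$ in (3) sum to zero over $y$. Hence
$$
a_x\le\zeta\mu^2\sum_y(r_{xy}-1/q)^2=\zeta\mu^2\Big(\sum_yr_{xy}^2-p\Big),
$$
and (C4) follows from (A1).

For $K\ge3$, (3) gives $a_x\le\mu\zeta\sum_yr_{xy}^{K-1}\le\mu\zeta\bar r^{K-2}\to0$. Separating the terms with $r_{xy}\ge8\zeta$ from the others, we also get
$$
a_x\le\frac\mu8\sum_yr_{xy}^K+8\mu\zeta^2\bar r^{K-3}.
$$
The last term is $o(1/q)$ by (A1). So is $\mu p$, since $K\ge3$. This proves (C4).

Next we use the test. By Jensen's inequality,
$$
\mathbb E_x\ln\bar L\le\ln\mathbb E_x\big[\bar L\,e^{-\lambda\mathbf 1_{\mathcal E}}\big]+\lambda\,\mathbb P_x(\mathcal E).
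$$
For good $y$, the remark after (C1) gives $\mathbb E_x[L_ye^{-\lambda\mathbf 1_{\mathcal E}}]\le(e^{-\lambda}+\eta)\,\mathbb E_xL_y$. Moreover $\mathbb E_xL_y\ge e^{-\mu p}=1-o(1)$. Therefore
$$
\mathbb E_x\ln\bar L\le\ln\big(1+a_x-(1-o(1))f\big)+o(1)f .
$$
Combine this with (6), (C4) and $\ln(1+a_x)\le a_x$. Since $f\ge1/q$ when $f>0$, we obtain, uniformly over weak colors,
$$
b_x\le o(1/q)\quad\text{if }f=0,\qquad\quad b_x\le\ln(1-0.9f)\quad\text{if }f>0. \tag{C5}
$$

### 5. Conclusion

If all colors are weak, $\pi$ is trivial by Lemma A5 and $\mathcal B(\pi)=0$. If $f=0$ and some color is intermediate, (C3) and (C5) give $\mathcal B(\pi)\le-(c\ln q)/q+o(1/q)<0$. If $f=1$, then $\mathcal B(\pi)\le U=0$.

In the remaining case $0<f<1$, we have
$$
\mathcal B(\pi)\le U-(1-f)\min\big\{c\ln q,\ -\ln(1-0.9f)\big\}.
$$
Pass to a further subsequence on which $q$ is fixed or diverges. If $f\le0.9$ or $q$ is fixed, the subtracted term is at least a constant times $f$, whereas $U\le o(1)f$. If $f>0.9$ and $q\to\infty$, the minimum exceeds $1$, whereas $U\le1-f$. So $\mathcal B(\pi)\le0$ in all cases. Since $\gamma$ is arbitrary, Theorem 2 is proved. ∎

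## Appendix D: Details on the asymptotic expansions

### 1. The one-step error probability

Let $P_1$ and $P_0$ be the Poisson weights with means $\lambda w$ and $\lambda$, and $F_0(k)=\sum_{j\le k}P_0(j)$. Up to constant factors, $\varepsilon_0$ is the probability that $Y_y\le Y_\sigma$ for some $y\ne\sigma$. Thus
$$
\varepsilon_0\asymp\sum_kP_1(k)\min\{1,qF_0(k)\}. \tag{D1}
$$
By Stirling's formula, $F_0(k)\asymp P_0(k)\asymp\lambda^{-1/2}e^{-\lambda\varphi(1-k/\lambda)}$ when $k/\lambda$ stays in a compact subset of $(0,1)$. Also $P_1(k)=P_0(k)e^{\lambda\theta-\beta k}$.

Let $R=\ln q/\lambda$, let $\rho$ maximize $E(\rho)-\rho R$ on $[0,1]$, and put $\tau=w^{1/(1+\rho)}$. Lemma A1 and the single term $k=\lfloor\lambda\tau\rfloor$ of (D1) give
$$
\ln(1/\varepsilon_0)=\lambda E(\rho)-\rho\ln q+O(\ln\lambda). \tag{D2}
$$
We need more precision in two ranges.

*$R$ stays below $E'(1)$ by a fixed margin.* Let $\tilde P$ be the Poisson weights with mean $\lambda\sqrt w$. Then
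$$
P_1(k)P_0(j)=e^{-\lambda E(1)}w^{(k-j)/2}\tilde P(k)\tilde P(j).
$$
Summing over $j\le k$ bounds (D1) from above. The terms with $|k-\lambda\sqrt w|\le\sqrt\lambda$, for which $qF_0(k)\le1$, bound it from below. Both give
$$
\varepsilon_0\asymp q\,e^{-\lambda E(1)}\lambda^{-1/2}. \tag{D3}
$$

*$R$ stays in a compact subset of $(E'(1),I)$.* Here $\varphi(1-\tau)=R$ and $w<\tau<\sqrt w$. The last integer $k_0$ with $qF_0(k_0)\le1$ satisfies
$$
k_0=\lambda\tau+\frac{1+\rho}{2\beta}\ln\lambda+O(1).
$$
The terms of (D1) decay geometrically on both sides of $k_0$, with ratios at most $w/\tau+o(1)$ and $\tau^2/w+o(1)$. Using $R+\beta\tau-\theta=E(\rho)-\rho R$, we get
$$
\varepsilon_0\asymp P_1(k_0)\asymp q^\rho e^{-\lambda E(\rho)}\lambda^{-(1+\rho)/2}. \tag{D4}
$$

Whenever $R$ stays below $I$ by a fixed margin, $\ln(1/\varepsilon_0)\asymp\lambda$. Lemma A4 then gives $h_0\asymp\varepsilon_0$.

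### 2. Proof of Corollary 3

At $\lambda=\lambda_{\rm clust}$, Theorem 1 and (D2) give
$$
\max_\rho\,[\lambda E(\rho)-\rho\ln q]=\ln K+O(\ln\Lambda).
$$
If $\ln K/\ln\Lambda\to\infty$, this is (10). If $\ln K=O(\ln\Lambda)$, both sides of (10) are $(1+o(1))\ln q/I$, the lower bound on $\lambda$ coming from (5).

In (i) and (ii) we have $\varepsilon_*\asymp1/(K\lambda)$ and $\lambda\asymp\ln K$. In (i), (10) places $R$ in the range of (D3), and we take logarithms. In (ii), it places $R$ in the range of (D4). There, by (D2), the maximizer differs from the $\rho$ of the statement by $O(\ln\lambda/\lambda)$. Exchanging the two changes (D4) by a factor $1+o(1)$, and we again take logarithms.

For (iii), write $\lambda I=\ln q+z\beta\sqrt{w\lambda}$ with $z\asymp\sqrt{\ln\lambda}$. Since $E''(0)=-w\beta^2$, Lemma A1 gives $\varepsilon_0\le e^{-(1+o(1))z^2/2}$. Conversely, $k_0=\lambda w+(1+o(1))z\sqrt{\lambda w}$. By moderate deviations for the Poisson law,
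$$
\varepsilon_0\ge c\sum_{k>k_0}P_1(k)=e^{-(1+o(1))z^2/2}.
$$
Since $\varepsilon_*=\lambda^{-1/2+o(1)}$ and $\varepsilon_0$ is monotone, the threshold is at $z^2=(1+o(1))\ln\lambda$. ∎

### 3. Proof of Corollary 4

At $\lambda_{\rm RS}=K\ln q/I+o(1)$ the rate is $R=(1+o(1))I/K$, which stays below $I$ by a fixed margin. The condition $I/K<E'(1)$ is the same as $K>K_\beta$. Insert (D2), (D3) or (D4) in Theorem 2, using $h_0\asymp\varepsilon_0$. Finally, $E(\rho)<I\rho$ for $\rho>0$, so $KE(\rho)/I-\rho<K-1$ on $[0,1]$, and $\chi>0$. ∎
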